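# The Sharp Accuracy of Homogeneous Finite-Time Consensus Protocols Subject to Unknown Communication Time Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional-power protocols reach consensus in finite time when communication is instantaneous. This paper determines what they achieve when the neighbors' states arrive with unknown delays. The protocols are odd, monotone, homogeneous of degree $\mu\in(0,1)$ and $\mu$-Hölder. They act on scalar states over a fixed digraph with a spanning tree. Suppose that the delays are bounded by $d$ and vary at rate at most $\varepsilon\le1$, and that the disturbances are bounded by $\omega$. After a transient, the disagreement at time $t$ is at most a constant times
$$d^{1/(1-\mu)}(\varepsilon+d/t)^{\mu/(1-\mu)}+d\omega+\omega^{1/\mu}.$$
On every leaderless graph this order is attained in the worst case. In particular, constant delays reduce the guaranteed convergence to an algebraic rate, and arbitrarily small, arbitrarily slowly varying delays can destroy it. For general continuous odd monotone protocols, undisturbed consensus survives all bounded delays if and only if some root agent satisfies the Osgood condition.

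## 1 Introduction

Consensus underlies the coordination of robot teams and sensor networks. A consensus protocol is usually judged by its speed, its tolerance of communication delays, and its rejection of disturbances.

Speed is the reason for using non-Lipschitz feedback, which can give exact convergence in finite time and a superlinear rejection of small disturbances [1]. The standard distributed protocols of this kind apply a fractional power to the relative states [2], [3].

Delay tolerance is best understood for linear protocols. If each agent knows its own current state, they reach consensus under arbitrary bounded delays [4], [5]. There are extensions to classes of nonlinear couplings [6], and the slowdown caused by constant delays under diffusive coupling is studied in [7].

Sharifi [8] asks for all three properties together. The aim there is *synchronous* consensus, $x_i(t)-x_j(t)=0$, by fractional-power feedback under unknown, time-varying, asymmetric delays. Remark 5 below explains why the controller of [8] does not settle this problem. We therefore ask how small a synchronous error the distributed fractional-power protocols actually guarantee.

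The closest results known to us concern homogeneous systems of negative degree. Under delays these converge to a neighborhood of the equilibrium [9], and scaling as in [10] gives a radius of order $d^{1/(1-\mu)}$. Such a bound does not decide whether consensus is reached, and it does not distinguish constant from varying delays.

There are three contributions, all for odd monotone protocols on a fixed digraph with a spanning tree.

1. Undisturbed consensus holds for all bounded delays exactly when some root agent satisfies the Osgood condition. Otherwise, it is destroyed by arbitrarily $C^1$-small perturbations of any constant delays (Theorem 7).
2. For homogeneous Hölder protocols of degree $\mu$ on leaderless graphs, the worst-case error after a transient has the exact order
$$E(t)=d^{\frac1{1-\mu}}\Big(\varepsilon+\frac dt\Big)^{\frac{\mu}{1-\mu}}+d\omega+\omega^{\frac1\mu}\tag{1}$$
(Theorem 11). On undisturbed directed rings with constant delays, not all zero, the exponent $\mu/(1-\mu)$ is exact for every nontrivial solution with piecewise monotone initial data (Theorem 13).
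3. Making one root of such a network linear gives, without disturbances, exponential consensus under all bounded delays. Finite-time consensus without delays is retained (Theorem 14).

The upper bound adapts two ideas from partial differential equations: doubling of variables [11] and the regularizing effect of homogeneity [12]. The lower bounds use barriers modeled on waiting-time solutions of the porous medium equation [13]. Plateaus produced by a periodically varying delay are also known from laminar chaos [14].

Section 2 describes the model. Section 3 proves the criterion, and Section 4 the quantitative results. Sections 5 and 6 contain an example and conclusions.

## 2 Preliminaries

### 2.1 Communication Graph

The graph has nodes $1,\dots,N$, with $N\ge2$, and no self-loops. Agent $i$ receives information from its set of neighbors $N_i$. A *root* is a node from which information can reach every node. Throughout, the set $V_0$ of roots is nonempty.

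Every neighbor of a root is a root. Hence a unique root has no neighbors, and we call it a *leader*. If $|V_0|\ge2$, the graph is *leaderless*, and every node has a neighbor. Every strongly connected graph is leaderless.

We write $\mathbf 1$ for the vector of ones, $\mathbf 1_j$ for the $j$th unit vector, $s_+=\max\{s,0\}$, and $\operatorname{sig}(s)^\mu=\operatorname{sign}(s)|s|^\mu$.

### 2.2 Lemmas and Definitions

**Definition 1.** A *monotone protocol* is a family of continuous odd functions $F_i:\mathbb R^{N_i}\to\mathbb R$, nondecreasing in each argument, with $F_i(z)>0$ whenever $z\ge0$ and $z\ne0$. For a leader, $F_i=0$. The associated system is
$$\dot x_i(t)=F_i(z_i(t))+w_i(t),\qquad z_{ij}(t)=x_j(t-\tau_{ij}(t))-x_i(t),\quad j\in N_i.\tag{2}$$
The delays $\tau_{ij}(t)\in[0,d]$ and disturbances $w_i(t)\in[-\omega,\omega]$ are measurable. The initial functions on $[-d,0]$ are continuous. The synchronous error and the window error are
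$$e(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad D(t)=\max_{i,j}\ \max_{s,s'\in[t-d,t]}|x_i(s)-x_j(s')|.$$

Local solutions exist by the Carathéodory theory [15]. Subsolutions and supersolutions are defined by replacing $=$ in (2) with $\le$ and $\ge$, almost everywhere.

**Lemma 2.** If a subsolution $\underline x$ and a supersolution $\overline x$ satisfy $\underline x\le\overline x$ on $[-d,0]$, they do so at all later times.

*Proof.* Put $y=\underline x-\overline x$ and fix $\zeta>0$. Suppose that $t_*>0$ is the first time at which some $y_i$ reaches $\zeta(1+t)$. For $t<t_*$,
$$\underline z_{ij}(t)-\overline z_{ij}(t)\le\zeta(1+t_*)-y_i(t),$$
and the right side tends to zero as $t\uparrow t_*$. Monotonicity and local uniform continuity of $F_i$ give $\dot y_i<\zeta$ almost everywhere just before $t_*$. This contradicts the choice of $t_*$. Now let $\zeta\to0$. ∎

Thus solutions are unique. If all states lie in $[m,M]$ on $[t_0-d,t_0]$, comparison gives
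$$m-\omega(t-t_0)\le x_i(t)\le M+\omega(t-t_0),\qquad t\ge t_0.\tag{3}$$
In particular, solutions are global. Adding a common constant to all states preserves (2), as does replacing $(x,w)$ by $(-x,-w)$.

### 2.3 Model Description

As in [8], consider agents $\dot x_i=f_i(x_i)+\varphi_i(x_i)u_i+w_i$ with invertible $\varphi_i$. The input $u_i=\varphi_i^{-1}(F_i(z_i)-f_i)$ gives (2). We take scalar states. For vector states with a coordinatewise protocol, the results apply to each coordinate.

The following assumptions are used in Section 4.

**Assumption 3.** There are $\mu\in(0,1)$ and $H>0$ such that $F_i(\lambda z)=\lambda^\mu F_i(z)$ for $\lambda>0$, and $|F_i(z)-F_i(z')|\le H\|z-z'\|_\infty^\mu$.

This covers both protocols of [2] with a common exponent and weights $a_{ij}>0$:
$$F_i(z)=\sum_{j\in N_i}a_{ij}\operatorname{sig}(z_j)^\mu,\qquad F_i(z)=\operatorname{sig}\Big(\sum_{j\in N_i}a_{ij}z_j\Big)^\mu.\tag{4}$$

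**Assumption 4.** The delays satisfy $|\tau_{ij}(t)-\tau_{ij}(s)|\le\varepsilon|t-s|$, where $0\le\varepsilon\le1$.

**Remark 5.** The controller of [8] uses the norm of the whole network state $X$. With $\mu=1/(2\alpha-1)$ and Laplacian $\mathcal L$, its undisturbed closed loop is
$$\dot X=-(I\otimes K_1)\|X\|^{\mu-1}X-(\mathcal L\otimes K_2)\|X(t-d)\|^{\mu-1}X(t-d).$$
Let the graph be balanced and strongly connected, and let $K_2$ be invertible, as in the example of [8]. Suppose that the agents agree on $[T,\infty)$, with $T\ge0$. For $t>T$, the blocks of $(\mathcal L\otimes K_2)X(t-d)$ are then equal and sum to zero, so they vanish. Hence the agents agree on $[T-d,\infty)$, and by induction they agreed from the start. The finite-time claim therefore cannot hold for such gains. Backward arguments of this kind appear in [16].

## 3 Delay-Robust Consensus

In this section $w=0$, and $g_i(s)=F_i(s\mathbf 1)$ for $s\ge0$.

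We first construct persistent oscillations. Fix $h>0$, $\varepsilon\in(0,1]$, and phases $\theta_i\in\{0,h/2\}$, with both values occurring. Let
$$\tau_{ij}(t)=n_{ij}h+\theta_i-\theta_j+\frac{\varepsilon h}{4\pi}\sin\frac{4\pi t}{h},\tag{5}$$
where the $n_{ij}$ are any integers making the delays nonnegative. Then $|\dot\tau_{ij}|\le\varepsilon$. Put $q=1-\varepsilon/2$ and $g=\min_ig_i$.

**Lemma 6.** Let $\psi:[0,\infty)\to[0,A]$ be Lipschitz and nondecreasing, with $\psi(0)=0$, $\psi=A$ on $[h/8,\infty)$, and
$$\psi'(s)\le g\big(\psi(s)-\psi(qs)\big)\quad\text{a.e.}\tag{6}$$
Then, for the delays (5),
$$\underline x_i(t)=A-\psi\big(\operatorname{dist}(t,\theta_i+h\mathbb Z)\big),\qquad \overline x_i(t)=A-\underline x_i(t-h/2)\tag{7}$$
are a subsolution and a supersolution, and $\underline x\le\overline x$. At times in $h\mathbb Z$, both equal $A$ if $\theta_i=0$, and both equal $0$ if $\theta_i=h/2$.

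*Proof.* Let $t=\theta_i+kh+s$ with $|s|\le h/8$. Then
$$t-\tau_{ij}(t)=\theta_j+(k-n_{ij})h+s',\qquad s'=s-\frac{\varepsilon h}{4\pi}\sin\frac{4\pi s}{h}.$$
Since $u/2\le\sin u\le u$ on $[0,\pi/2]$, we have $|s'|\le q|s|$. Thus $\underline z_{ij}\ge\psi(|s|)-\psi(q|s|)$, and (6) gives $\dot{\underline x}_i\le F_i(\underline z_i)$. At all other times, $\underline x_i$ vanishes locally and $\underline z_i\ge0$. So $\underline x$ is a subsolution.

The protocol is odd and the delays have period $h/2$, so $\overline x$ is a supersolution. At each time either $\underline x_i=0$ or $\overline x_i=A$, which gives the ordering. The last assertion follows from (7). ∎

Consider the Osgood condition
$$\int_0^1\frac{ds}{g_r(s)}=\infty.\tag{8}$$
It says that agent $r$ cannot reach in finite time a different constant value held by all its neighbors. A leader satisfies it by convention.

**Theorem 7.** Consider (2) with a monotone protocol and $w=0$.

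(a) If some root satisfies (8), then for all bounded measurable delays and all initial functions, the states converge to a common constant.

(b) Suppose that no root satisfies (8). Let $\bar\tau_{ij}\ge0$, $h>0$ and $\varepsilon\in(0,1]$ be arbitrary constants. There are smooth periodic positive delays with $|\tau_{ij}-\bar\tau_{ij}|\le2h$ and $|\dot\tau_{ij}|\le\varepsilon$ for which $\limsup_{t\to\infty}e(t)>0$ on a nonempty open set of initial functions.

*Proof.* (a) By (3), the largest and smallest states over $[t-d,t]$ converge monotonically to limits $M\ge m$. The solution is bounded and Lipschitz on $[0,\infty)$. Hence, for some $t_k\to\infty$, the translates $x(t_k+\cdot)$ converge locally uniformly to a function $y$ on $\mathbb R$. Its components lie in $[m,M]$, and each of the values $m$ and $M$ is attained by some component.

We claim that if $y_i(t_0)=M$ and $j\in N_i$, then $y_j$ also attains $M$. Otherwise, $y_j\le M-2\delta$ on $[t_0-d-1,t_0]$ for some $\delta>0$. Choose $\zeta>0$ with $F_i(2\zeta\mathbf 1-\delta\mathbf 1_j)<0$. Then choose $\ell\in(0,1)$ with $y_i>M-\zeta$ on $[t_0-\ell,t_0]$. For large $k$,
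$$\dot x_i\le F_i(2\zeta\mathbf 1-\delta\mathbf 1_j)\quad\text{on }t_k+[t_0-\ell,t_0].$$
In the limit $y_i(t_0-\ell)>M$, which is impossible. This proves the claim.

Let $r$ be a root satisfying (8). Following a path back to $r$, we find $t_*$ with $y_r(t_*)=M$. Passing to the limit in the integrated equation shows that $v=M-y_r$ satisfies $\dot v\ge-g_r(v)$. By (8), $v$ cannot pass from a positive value to zero in finite time. Thus $y_r=M$ on $(-\infty,t_*]$. By symmetry, $y_r=m$ on a left half-line too. Hence $M=m$.

(b) There is no leader, so the roots form a closed subsystem with at least two agents. We work in this subsystem and give the other links any admissible constant delays. Take (5) with $n_{ij}=\lfloor\bar\tau_{ij}/h\rfloor+1$. These delays have the required properties.

Since $1/g\le\sum_{i\in V_0}1/g_i$, the function $1/g$ is integrable at zero. Define $\chi>0$ by $2^{-\chi}=q$, and set
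$$\Gamma(y)=\frac1{q\chi}\int_0^1\min\{1,(y/s)^\chi\}\frac{ds}{g(s/4)},\qquad 0\le y\le\tfrac12.$$
This function is continuous, $\Gamma(0)=0$, and $\Gamma(y/2)\ge q\Gamma(y)$. Keeping only the part of the next integral over $[y,2y]$ gives
$$\Gamma'(y)=\frac{y^{\chi-1}}q\int_y^1\frac{s^{-\chi}\,ds}{g(s/4)}\ge\frac1{g(y/2)}.$$

Choose $A\in(0,1/2]$ with $\Gamma(A)\le h/8$. Let $\psi=\Gamma^{-1}$ on $[0,\Gamma(A)]$ and $\psi=A$ afterwards. For $0<s<\Gamma(A)$, we have $\psi(qs)\le\psi(s)/2$ and $\psi'(s)\le g(\psi(s)/2)$. So Lemma 6 applies.

If the initial functions of the roots are within $A/4$ of $\underline x$, Lemma 2 keeps the roots between $\underline x-A/4$ and $\overline x+A/4$. Therefore $e(kh)\ge A/2$ for every integer $k\ge0$. ∎

## 4 Delay-Dependent Consensus Accuracy

We now impose Assumption 3 and write
$$p=1/\mu,\qquad\nu=1/(1-\mu),\qquad\text{so that}\qquad \mu\nu=\nu-1=1/(p-1).$$
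Constants denoted by $c$, $C$, $c_k$ and $C_k$ depend only on the graph and the protocol, unless stated otherwise.

### 4.1 Worst-Case Consensus Error

Since $F_i(-\mathbf 1_j)<0$, we can fix $\kappa\in(0,1)$ and $b>0$ with $F_i(\kappa\mathbf 1-\mathbf 1_j)\le-2b$ on every link. Suppose that all values received by agent $i$ are at most $M$, that one of them is at most $M-\delta$, and that $\omega\le b\delta^\mu$. Homogeneity then gives
$$x_i\ge M-\kappa\delta\quad\Longrightarrow\quad\dot x_i\le-b\delta^\mu.\tag{9}$$

The first lemma spreads a gap from one root to the whole network.

**Lemma 8.** Let $\delta>0$, $L\ge N(d+\delta^{1-\mu}/b)$ and $\omega\le b(\kappa^N\delta)^\mu$. Suppose that all states are at most $M$ on $[t_0-d,t_0+L]$, and that a root satisfies $x_r\le M-\delta$ on $[t_0,t_0+L]$. Then all states are at most $M-\kappa^N\delta$ on $[t_0+L-d,t_0+L]$. The equation of agent $r$ is not used.

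*Proof.* We show by induction that an agent at distance $k$ from $r$ is at most $M-\kappa^k\delta$ from time $t_0+k(d+\delta^{1-\mu}/b)$ until $t_0+L$. After a further time $d$, (9) applies to its successors with $\kappa^k\delta$ in place of $\delta$. They fall to $M-\kappa^{k+1}\delta$ within time $\delta^{1-\mu}/b$ and cannot rise above it again. All distances are at most $N-1$. ∎

Disturbances can enlarge the range of the states. Let $W(t)+D(0)$ be the length of the smallest interval containing all states on $[-d,t_+]$. Then $W$ vanishes for $t\le0$ and is nondecreasing. By (3), it is $2\omega$-Lipschitz. Over the delay of a link between roots, its increase also has a bound independent of $d$.

**Lemma 9.** Under Assumption 4, for $i\in V_0$, $j\in N_i$ and $t\ge0$,
$$W(t)-W(t-\tau_{ij}(t))\le C_1\omega^p,\qquad C_1=2\kappa^{-N}b^{-p}.\tag{10}$$

*Proof.* Put $s=(t-\tau_{ij}(t))_+$. Let $M$ and $M-\delta$ be the largest states on $[-d,t]$ and $[-d,s]$, respectively. Suppose that $\delta>\kappa^{-N}(\omega/b)^p$.

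The map $u\mapsto u-\tau_{ij}(u)$ is nondecreasing. During $[s,t]$, agent $i$ therefore receives from $j$ only values at most $M-\delta$. By (9), $x_i\le M-\kappa\delta$ on $[-d,t]$. Inductively, every agent at distance $k$ from $i$ is at most $M-\kappa^{k+1}\delta$ on $[-d,t]$. Since $i$ is a root, no agent attains $M$, a contradiction.

The smallest state is treated symmetrically, and the two bounds add up to (10). ∎

The next lemma is the main step. It provides a time near which the roots move slowly, up to a small error.

**Lemma 10.** For each $\rho\in(0,1]$ there is $C_2=C_2(\rho,\mu,H)$ with the following property. Let Assumption 4 hold, and let $\Delta,\beta>0$ satisfy $D(0)\le\Delta$ and $\beta\ge C_1\omega^p$. Let
$$K\ge C_2\big(\omega+\beta/d+\beta^\mu+(\varepsilon\Delta)^\mu\big).\tag{11}$$
Then there is $T\in[2\Delta/K,\ d\Delta/\beta]$ such that $W(T)\le\rho\Delta$ and
$$|x_r(T)-x_r(s)|\le\Delta/8+2K(T-s),\qquad r\in V_0,\quad 0\le s\le T.\tag{12}$$

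*Proof.* Define
$$\Theta(t)=\frac2\rho\Big(W(t)+\frac{\beta t_+}d\Big),$$
and let $T$ solve $\Theta(T)=2\Delta$. The function $\Theta$ has Lipschitz constant $\Lambda=(2/\rho)(2\omega+\beta/d)$, and $\Lambda\le K$ if $C_2\ge4/\rho$. The bounds on $T$ and $W(T)$ follow.

Add a constant so that all states lie in $[0,2\Delta]$ on $[-d,T]$. Put $\lambda=17/16$ and
$$\Psi_i(t,s)=x_i(t)-\lambda x_i(s)-K(t-s)+\Theta(s)-2\Delta,\qquad i\in V_0,\quad -d\le s\le t\le T.$$
Suppose that $\Psi$ has a positive maximum, attained at $(i,t,s)$. Positivity forces $s>0$, $t>s$ and $K(t-s)\le2\Delta$.

The function $v_i=F_i(z_i(\cdot))$ is continuous. Neither a small decrease of $t$ nor a small decrease of $s$ can increase $\Psi_i$. Therefore
$$v_i(t)\ge K-\omega,\qquad\lambda\big(v_i(s)-\omega\big)\le K+\Lambda.\tag{13}$$

For $j\in N_i$, put $t'=t-\tau_{ij}(t)$ and $s'=s-\tau_{ij}(s)$. Then $j\in V_0$ and $0\le t'-s'\le(1+\varepsilon)(t-s)$. Thus $\Psi_j(t',s')\le\Psi_i(t,s)$. Together with (10), this gives
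$$z_{ij}(t)-\lambda z_{ij}(s)\le\varepsilon K(t-s)+\Theta(s)-\Theta(s')\le2\varepsilon\Delta+4\beta/\rho=:\eta.$$
By monotonicity and Assumption 3,
$$v_i(t)\le F_i\big(\lambda z_i(s)+\eta\mathbf 1\big)\le\lambda^\mu v_i(s)+H\eta^\mu.$$
This also holds for a leader, where $v_i=0$. Substituting (13), we obtain
$$(1-\lambda^{\mu-1})K\le3\omega+\Lambda+H\eta^\mu.$$
The coefficient on the left is positive because $\mu<1$. For large $C_2$ this contradicts (11). Hence $\Psi\le0$.

In particular,
$$x_r(T)-x_r(s)\le(\lambda-1)x_r(s)+K(T-s)+\Theta(T)-\Theta(s)\le\Delta/8+2K(T-s).$$
The solution $2\Delta-x$, with disturbance $-w$, has the same $\Theta$ and $T$. It gives the other half of (12). ∎

**Theorem 11.** Consider (2) with a monotone protocol satisfying Assumption 3, and let $E$ be given by (1). There are $c,C>0$ such that the following hold for all $d>0$, $\varepsilon\in[0,1]$ and $\omega\ge0$.

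(a) Under Assumption 4, every solution satisfies
$$e(t)\le D(t)\le C\,E(t)\qquad\text{for all }t>C\,D(0)^{1-\mu}.$$
With $\varepsilon=1$, this bound holds for all measurable delays in $[0,d]$.

(b) Suppose that the graph is leaderless. For every $t_1\ge d$ and $R>0$, there are delays in $[0,d]$ satisfying Assumption 4, disturbances bounded by $\omega$, and initial functions with $D(0)\le R$, such that
$$e(t_1)\ge\min\{R,\ c\,E(t_1)\}.$$

*Proof of (a).* Fix $\sigma\in(0,1/4]$ with $4N(2H+1)\sigma^{1-\mu}\le b$. Put $\rho=\kappa^N\sigma/2$ and $E_\infty=d^\nu\varepsilon^{\mu\nu}+d\omega+\omega^p$.

*Claim.* There are $C_3,C_4$ such that, if $\Delta>0$ and $\Delta\ge\max\{D(0),C_3E_\infty\}$, then for some
$$d\le T\le C_4\big(\Delta^{1-\mu}+d^{p+1}\Delta^{1-p}\big)$$
we have $D\le2\Delta$ on $[0,T]$ and $D(T)\le(1-\rho)\Delta$.

Set $\delta=\sigma\Delta$ and $L=N(d+\delta^{1-\mu}/b)$. The hypothesis gives
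$$\omega\le C_3^{-\mu}\Delta^\mu,\qquad\omega\le C_3^{-1}\Delta/d,\qquad(\varepsilon\Delta)^\mu\le C_3^{\mu-1}\Delta/d.\tag{14}$$
For large $C_3$, it follows that $\omega\le\min\{\Delta^\mu,b(\kappa^N\delta)^\mu\}$ and $2\omega L\le\rho\Delta$. We look for $T\ge L$ such that $W(T)\le\rho\Delta$ and a root has oscillation at most $\Delta/2$ on $[T-L,T]$.

*Case 1: $d\le\delta^{1-\mu}/b$.* Take $T=L\le2N\delta^{1-\mu}/b$. Then $W(T)\le2\omega L\le\rho\Delta$. All speeds on $[0,T]$ are at most $(2H+1)\Delta^\mu$, so the choice of $\sigma$ gives the oscillation bound.

*Case 2: $d>\delta^{1-\mu}/b$.* Now $L\le2Nd$ and $\Delta^{1-\mu}/d\le b\sigma^{\mu-1}$. Take
$$K=\frac{\Delta}{32Nd},\qquad\beta=c_1\Big(\frac\Delta d\Big)^p.$$
Then $\beta^\mu=c_1^\mu\Delta/d$ and $\beta/d=c_1(\Delta^{1-\mu}/d)^p\,\Delta/d$. Fix $c_1$ so small that $C_2(\beta/d+\beta^\mu)\le K/2$. By (14), a large $C_3$ then ensures (11) and $\beta\ge C_1\omega^p$. Lemma 10 gives
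$$64Nd\le T\le d^{p+1}\Delta^{1-p}/c_1,\qquad W(T)\le\rho\Delta,$$
and $|x_r(T)-x_r(s)|\le\Delta/4$ for $s\in[T-L,T]$.

In both cases, the states on $[-d,T]$ lie in an interval of length $(1+\rho)\Delta$. During $[T-L,T]$, the root stays at distance at least $\Delta/4\ge\delta$ from one of its endpoints. Lemma 8, applied to $x$ or $-x$, yields
$$D(T)\le(1+\rho)\Delta-\kappa^N\sigma\Delta=(1-\rho)\Delta.$$
This proves the claim. If $\varepsilon=1$ and $C_3$ is large, only Case 1 occurs, and that case does not use Assumption 4.

Now fix $\Delta_*>0$ with $\Delta_*\ge C_3E_\infty$. Put $\Delta_k=(1-\rho)^{-k}\Delta_*$, and let $n\ge0$ be least with $\Delta_n\ge D(0)$. Apply the claim successively with $\Delta_n,\dots,\Delta_1$. Summing two geometric series shows that $D\le\Delta_*$ at some time not exceeding
$$C_5\big(D(0)^{1-\mu}+d^{p+1}\Delta_*^{1-p}\big).$$
Repeated use of the claim with $\Delta=\Delta_*$ gives $D\le2\Delta_*$ from then on. For $t>2C_5D(0)^{1-\mu}$, choose
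$$\Delta_*=C_3E_\infty+(2C_5d^{p+1}/t)^{1/(p-1)}.$$
Since $(d^{p+1}/t)^{1/(p-1)}=d^\nu(d/t)^{\mu\nu}$, assertion (a) follows.

*Proof of (b).* Shift time so that the system starts at $-t_1$ and the error is measured at $0$. Put $h=d/2$, $\theta_1=0$, and $\theta_i=h/2$ for $i>1$. Since the graph is leaderless, $a=\min_iF_i(\mathbf 1)$ is positive, and $g(s)=as^\mu$.

The quantity $E(t_1)$ is comparable to the largest of the four terms below. For each term, and every $A>0$ up to a constant multiple of it, we construct a solution with values in $[0,A]$ and error $A$ at time $0$. This suffices.

*The term $d^\nu\varepsilon^{\mu\nu}$.* Use (5) with $n_{ij}=1$, so that the delays lie in $[0,d]$. Take
$$\psi(s)=\min\{A,Bs^\nu\},\qquad B=\big(a(\varepsilon/2)^\mu/\nu\big)^\nu,\qquad A\le B(h/8)^\nu.\tag{15}$$
Inequality (6) holds because $1-q^\nu\ge\varepsilon/2$ and $\mu\nu=\nu-1$. By Lemmas 2 and 6, the solution starting from $\underline x$ is as required.

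*The term $d^\nu(d/t_1)^{\mu\nu}$.* Use the constant delays $\tau_{ij}=h+\theta_i-\theta_j$. For an integer $n\ge1$, set
$$B=\big(a/(3\nu n^\mu)\big)^\nu,\qquad B_k=(2+k/n)B,\quad|k|\le n.$$
Then $B\le B_k\le3B$, and
$$\nu B_ks^{\nu-1}\le a\big((B_k-B_{k-1})s^\nu\big)^\mu,\qquad s\ge0,\quad -n<k\le n.\tag{16}$$
Choose $n=\lceil t_1/h\rceil+3\le6t_1/d$ and $A\le B(h/8)^\nu$. Define
$$\underline x_i(\theta_i+kh+s)=(A-B_k|s|^\nu)_+,\qquad|s|\le h/2,\quad|k|\le n.$$
Where $\underline x_i>0$, we have $\underline z_{ij}=(B_k-B_{k-1})|s|^\nu$. Elsewhere $\underline z_{ij}\ge0$. By (16), $\underline x$ is a subsolution on $[-t_1-h/2,0]$.

As in Lemma 6, $\overline x(t)=A-\underline x(t-h/2)$ is a supersolution above $\underline x$. At time $0$ both equal $(A,0,\dots,0)$. The solution starting from $\underline x$ is again as required.

*The term $d\omega$.* Keep these constant delays, and put
$$x_i(t)=\frac A2\Big(1+\cos\frac{2\pi(t-\theta_i)}h\Big).$$
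Then $z_i=0$, so (2) holds with $w_i=\dot x_i$. This is admissible for $A\le d\omega/(2\pi)$.

*The term $\omega^p$.* The constant state $(A,0,\dots,0)$ solves (2) with $w_i=-F_i(z_i)$. This is admissible for $A\le(\omega/H)^p$. ∎

**Remark 12.** Letting $d\to0$ in (a) recovers finite-time consensus without delays, and the disturbance bound $C\omega^{1/\mu}$. On a leaderless graph, both guarantees are lost for every $d>0$, even with constant delays. The worst-case residual error is linear in $\omega$ as $\omega\to0$. For $\omega=0$, the time needed to guarantee $e\le\delta$ has order
$$d^{1+1/\mu}\,\delta^{1-1/\mu}\qquad(\delta\to0),$$
whereas a linear protocol needs time $O(\log(1/\delta))$.

### 4.2 Individual Trajectories on Directed Rings

For constant delays, the initial function in Theorem 11(b) depends on $t_1$. On a ring, the same exponent governs individual solutions. The proof counts zeros, in the spirit of [17]. Consider
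$$\dot x_i(t)=a_i\operatorname{sig}\big(x_{i-1}(t-\tau_i)-x_i(t)\big)^\mu,\qquad i\in\mathbb Z/N\mathbb Z,\tag{17}$$
with $a_i>0$ and constant delays $\tau_i\in[0,d]$ of positive sum $h$. By (3) and Theorem 11(a), the states have a common limit $x_\infty$. Put $\xi(t)=\max_i|x_i(t)-x_\infty|$.

**Theorem 13.** Let the initial functions of (17) be continuous with finitely many monotone pieces; constants are allowed. Unless $\xi\equiv0$ on $[0,\infty)$,
$$\limsup_{t\to\infty}\frac{\log\xi(t)}{\log t}=-\frac{\mu}{1-\mu}.$$

*Proof.* Since $\xi\le D$, Theorem 11(a) gives the inequality $\le$. For the converse, assume $x_\infty=0$.

*Step 1: intervals without zeros.* Call $v$ a *return* of a function if the function vanishes at $v$ and has no zero in some interval $(v-\zeta,v)$. Let $Z_i(t)$ count the returns of $x_i$ in $(-d,t]$. By hypothesis, $J=\max_iZ_i(0)$ is finite.

With at most one exception, each positive return $v$ ends an interval $(u,v)\subset(0,\infty)$ on which $x_i\ne0$, with $x_i(u)=0$. Say $x_i>0$ there. Its input $x_{i-1}(\cdot-\tau_i)$ is positive at a point of $(u,v)$ where $\dot x_i>0$. The input is nonpositive at $v$, because $\dot x_i(v)\le0$. So the input has a return in $(u,v]$. These intervals are disjoint, and hence
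$$Z_i(t)\le J+1+Z_{i-1}(t-\tau_i).$$
Going around the ring gives $Z_i(t)\le Z+Z_i(t-h)$, where $Z=N(J+1)$. Thus $Z_i$ is finite, and each interval $(t-h,t]$ contains at most $Z$ returns.

Choose $i$ and an open interval $I\subset(0,\infty)$, of length at most $h$, on which $x_i\ne0$. If an agent vanishes on an interval of positive times, (17) shows that its input does too. Therefore $x_i$ vanishes identically on no subinterval of $I+mh$, for any integer $m\ge0$. It then has at most $Z+1$ zeros in $I+mh$. So $I+mh$ contains a compact interval of length $|I|/(Z+3)$ without zeros of $x_i$.

*Step 2: transport of a lower bound.* Suppose that $x_i\ge\delta>0$ on $[u,v]\subset(0,\infty)$ and that $\xi\le A/2$ on $[u,\infty)$. For an integer $m\ge1$, take $B$ and $B_k$ as in (16), with $n=Nm$ and $a=\min_ja_j$. Put
$$\ell=(A/B)^{1-\mu}=3\nu a^{-1}(Nm)^\mu A^{1-\mu}.$$
For $0\le k\le n$, define
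$$y_k(t)=x_{i+k}(t+\tau_{i+1}+\dots+\tau_{i+k}),\qquad\underline y_k(t)=\delta-B_k(u+\ell-t)_+^\nu.$$
For $k\ge1$, (17) and (16) give
$$\dot y_k=a_{i+k}\operatorname{sig}(y_{k-1}-y_k)^\mu,\qquad\dot{\underline y}_k\le a_{i+k}(\underline y_{k-1}-\underline y_k)^\mu.$$
Also $\underline y_0\le y_0$ on $[u,v]$, and $\underline y_k(u)\le\delta-A\le y_k(u)$. Scalar comparison and induction give $\underline y_k\le y_k$ on $[u,v]$. Taking $k=n$, we get
$$x_i\ge\delta\quad\text{on }[u+\ell,v]+mh.$$
The level $\delta$ is unchanged, and the loss of length $\ell$ does not depend on it.

*Step 3: conclusion.* Suppose that $\xi(t)\le t^{-\gamma}$ for large $t$, with $\gamma>\mu\nu$. Take the interval of Step 1 in $I+2^kh$. After a change of sign if necessary, $x_i\ge\delta>0$ on it.

Apply Step 2 successively with $m=2^j$ and $A=2(2^jh)^{-\gamma}$, for $j=k,k+1,\dots$. The total loss of length is
$$O\Big(\sum_{j\ge k}2^{j(\mu-\gamma(1-\mu))}\Big),$$
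which is less than $|I|/(Z+3)$ if $k$ is large. Hence $x_i\ge\delta$ at arbitrarily late times. This contradicts $x_i\to0$. ∎

### 4.3 Leader-Follower Consensus and a Linear Root

Theorem 7 suggests that changing one agent is enough to repair the protocol.

**Theorem 14.** Consider a monotone protocol with $w=0$. Let one root use $F_r(z)=\sum_{j\in N_r}a_{rj}z_j$, which includes the case of a leader. Let the other agents satisfy Assumption 3, and choose $\kappa,b$ for them as above. Put
$$a_r=\sum_{j\in N_r}a_{rj},\qquad L=N\big(d+D(0)^{1-\mu}/b\big),\qquad\vartheta=1-\tfrac12\kappa^N\exp(-a_rL).$$
For all measurable delays in $[0,d]$ and integers $k\ge0$, we have $D(t)\le\vartheta^kD(0)$ for $t\ge kL$. If $d=0$, consensus is reached by time $L/(1-\vartheta^{1-\mu})$.

*Proof.* Let $[m,M]$ be the smallest interval containing the states on $[t_0-d,t_0]$, and suppose that $\Delta=M-m>0$. By symmetry, assume $M-x_r(t_0)\ge\Delta/2$. Put $L'=N(d+\Delta^{1-\mu}/b)\le L$. Since $\dot x_r\le a_r(M-x_r)$,
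$$x_r\le M-\tfrac12\exp(-a_rL)\Delta\quad\text{on }[t_0,t_0+L'].$$
Lemma 8 gives $D(t_0+L')\le\vartheta\Delta$. As $D$ is nonincreasing, the first assertion follows. If $d=0$, the successive steps last at most $\vartheta^{k(1-\mu)}L$, for $k=0,1,\dots$. Summing these durations gives the second assertion. ∎

## 5 Illustrative Example

Take the directed ring of four agents from [8] and its parameter $\alpha=1.2$, so that $\mu=5/7$. Let $F_i(z)=30\operatorname{sig}(z)^{5/7}$. Without delays or disturbances, consensus is reached in finite time. By Theorem 11, the worst-case error with them has order
$$d^{7/2}(\varepsilon+d/t)^{5/2}+d\omega+\omega^{7/5}.$$

On this graph, one common delay and constant initial functions already show both delay effects. Let $w=0$ and
$$\tau(t)=0.3+\frac{0.15\,\varepsilon}{\pi}\sin\frac{20\pi t}3<0.35.$$
Start at $t=0.15$ from the constant history $(A,0,A,0)$, with $A>0$.

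For $\varepsilon=0$, symmetry and uniqueness give $x_1=x_3=A-x_2=A-x_4$, so $e=2\xi$. By Theorems 11 and 13, $e(t)=O(t^{-5/2})$, and no larger decay exponent is valid.

For $0<\varepsilon\le1$, the delay has the form (5) with $h=0.6$, alternating phases and $n_{ij}\in\{0,1\}$. Condition (15) allows $A=0.037\,\varepsilon^{5/2}$. Only the history on $[-0.15,0.15]$ is ever read, and there it lies between the barriers (7). The state therefore returns exactly to $(A,0,A,0)$ at every positive multiple of $0.6$.

If one of the four controllers is made linear, Theorem 14 gives exponential consensus in both cases.

## 6 Conclusions

For homogeneous Hölder monotone protocols on leaderless graphs, (1) is the worst-case synchronous error after a transient, up to constants depending on the graph and protocol. Without disturbances, constant delays leave an algebraic convergence rate, and varying delays can leave a permanent error. For general monotone protocols, tolerance of all bounded delays is decided by the Osgood condition at a single root.

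The dependence of the constants on the network has not been optimized. Also left open are the decay rate for a fixed set of incommensurate delays on graphs with several cycles, and vector protocols that couple the coordinates.

## References

[1] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[2] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," arXiv:math/0701724, 2007.

[3] Y. Shang, "Finite-time consensus for nonlinear multi-agent systems with fixed topologies," arXiv:0909.3165, 2009.

[4] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. IEEE Conf. Decision and Control*, 2004.

[5] A. V. Proskurnikov and G. C. Calafiore, "Delay robustness of consensus algorithms: Continuous-time theory," *IEEE Trans. Autom. Control*, vol. 68, 2023.

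[6] U. Münz, A. Papachristodoulou, and F. Allgöwer, "Consensus in multi-agent systems with coupling delays and switching topology," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[7] S. Jeong, J. G. Lee, and H. Shim, "Emergent behavior is robust to communication delays at the cost of slower system evolution," arXiv:2608.09038, 2026.

[8] M. Sharifi, "Robust finite-time consensus subject to unknown communication time delays based on delay-dependent criteria," arXiv:2101.10627, 2021.

[9] K. Zimenko, D. Efimov, A. Polyakov, and W. Perruquetti, "A note on delay robustness for homogeneous systems with negative degree," *Automatica*, vol. 79, 2017.

[10] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, 2005.

[11] M. G. Crandall and P.-L. Lions, "Viscosity solutions of Hamilton–Jacobi equations," *Trans. Amer. Math. Soc.*, vol. 277, 1983.

[12] Ph. Bénilan and M. G. Crandall, "Regularizing effects of homogeneous evolution equations," in *Contributions to Analysis and Geometry*, Johns Hopkins University Press, 1981.

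[13] J. L. Vázquez, *The Porous Medium Equation: Mathematical Theory*, Oxford University Press, 2007.

[14] D. Müller, A. Otto, and G. Radons, "Laminar chaos," *Phys. Rev. Lett.*, vol. 120, 084102, 2018.

[15] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[16] D. Efimov, A. Polyakov, E. Fridman, W. Perruquetti, and J.-P. Richard, "Comments on finite-time stability of time-delay systems," *Automatica*, vol. 50, 2014.

[17] J. Mallet-Paret and G. R. Sell, "Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions," *J. Differential Equations*, vol. 125, 1996.
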